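# Minimax few-shot regression by a scalar learned context

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many tasks are needed for multi-task regression when each task has few data points. We draw $m$ tasks from an unknown distribution on a Hölder ball of smoothness $s$ on $[0,1]^d$. Each is observed at $n\ge2$ random inputs with Gaussian noise of known variance. Regret is measured against the Bayes predictor for a new task with $n-1$ observations. For fixed $n$, we show that the minimax regret is of order $m^{-2s/(2s+d)}$, with no logarithmic factor. This is the rate for estimating a single function, and it is the same whether the tasks have one latent parameter or an arbitrary distribution. It is attained by a neural network with a scalar task parameter, selected from a finite list by marginal likelihood. For arbitrary task distributions, last-layer networks need polynomially many task parameters to match it. For general $n$, and tasks that are Lipschitz in $k$ latent parameters, we show that the effective number of tasks is $1+m\exp(-\Theta(\min\{k\log n,\,n^{d/(2s+d)}\}))$. The optimal selection is not computationally efficient, but for fixed $n$ and uniform inputs a polynomial-time estimator comes arbitrarily close to the optimal exponent.

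## 1 Introduction

Two machines built from the same drawing never behave exactly alike. An engineer responsible for a thousand of them has a thousand regression problems, and may have only a handful of measurements for each. None of these problems can be solved well in isolation. Together, the measurements may still reveal how one machine tends to differ from the next.

Multi-task learning exploits this by fitting related problems jointly (Caruana, 1997). A *learned-context neural network* does so with one shared network, which receives a trainable task parameter as an extra input (Zintgraf et al., 2019; Sandnes et al., 2023). Sandnes et al. (2023) proved that a scalar task parameter suffices to approximate any finite set of continuous tasks. They noted that this leaves the size of the shared network open, and that such flexibility could cause overfitting. Their intended applications have many tasks and few data points per task.

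We study the statistical counterpart of their theorem. If a model can represent every collection of tasks, how much data does it take to learn it? There are two reasons to expect a discouraging answer. With a fixed number of points per task, no individual task is ever estimated consistently. Moreover, tasks with $d$ inputs and $k$ latent properties are described by a function of $d+k$ variables, which suggests a curse of dimensionality in $k$. We show that neither effect changes the rate at which the best possible predictor is learned.

### 1.1 Contributions

The setting has independent tasks in a Hölder ball, a bounded input density, and Gaussian noise of known variance. Let $R_k(m,n)$ be the minimax regret against the Bayes predictor when the tasks are Lipschitz in $k$ latent parameters. The case $k=\infty$ allows every task distribution on the ball. Put

$$\gamma=\frac{d}{2s+d},\qquad \Lambda=\Lambda(k,n)=\min\{k\log n,\ n^\gamma\}.$$

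Our main result, Theorem 5, is that for all $m\ge1$, $n\ge2$, and $k$,

$$c\,\big(n+mn\,e^{-c\Lambda}\big)^{-(1-\gamma)}\ \le\ R_k(m,n)\ \le\ C\,\big(n+mn\,e^{-C\Lambda}\big)^{-(1-\gamma)}, \tag{1}$$

where $c,C>0$ do not depend on $m$, $n$, or $k$. For fixed $n$, this gives $R_k(m,n)\asymp m^{-2s/(2s+d)}$ uniformly in $k$.

For fixed $n$, we attain this rate with a ReLU network that has a scalar task parameter and $O(m\log m)$ nonzero weights (Theorem 4). The procedure does not know $k$. When $k=\infty$, a last-layer network needs a number of task parameters that grows as a power of $m$ (Proposition 6). For fixed $n$ and uniform inputs, we also give a polynomial-time estimator whose exponent is arbitrarily close to optimal (Proposition 7).

### 1.2 Outline

Section 2 defines the learning problem and reviews related work. Section 3 describes the architecture and its training objective. Section 4 proves the upper and lower bounds, and Section 5 treats computation. Section 6 discusses the results and their limits, and Section 7 concludes.

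## 2 Background

### 2.1 Smooth functions and neural networks

Fix $d\ge1$, $s>0$, $B>0$, and $\kappa\ge1$. Unless otherwise stated, positive constants $c,C$ depend only on these four numbers and may change between lines. We write $q=d/s$, so that $1-\gamma=2/(2+q)$.

The norm $\|f\|_{C^s}$ on $[0,1]^d$ is the maximum of the uniform norms of the derivatives of order less than $s$, and of the $(s-\lceil s\rceil+1)$-Hölder seminorms of the derivatives of order $\lceil s\rceil-1$. Let $\mathcal F=\{f:\|f\|_{C^s}\le B\}$. We use five standard facts.

**(F1)** For $\rho\in(0,1]$, $\mathcal F$ has a $\rho$-net $\mathcal G_\rho\subset\mathcal F$ in the uniform norm with $\log|\mathcal G_\rho|\le C\rho^{-q}$ (Kolmogorov and Tikhomirov, 1959).

**(F2)** Let $V_j$ consist of the piecewise polynomials of degree less than $s$ on the dyadic cubes of side $2^{-j}$. These spaces are nested and $\dim V_j\le C2^{jd}$. By Taylor's theorem, $u$ is within $C\|u\|_{C^s}2^{-js}$ of $V_j$ in the uniform norm. Also, $\|uv\|_{C^s}\le C\|u\|_{C^s}\|v\|_{C^s}$.

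**(F3)** For $\tau\in(0,1]$, each $f\in\mathcal F$ is uniformly within $\tau$ of a ReLU network of depth $C\log(2/\tau)$ with $C\tau^{-q}\log(2/\tau)$ nonzero weights (Schmidt-Hieber, 2020, Theorem 5). We clip its output to $[-B,B]$.

**(F4)** If a random element of a Hilbert space has norm at most $K$, its mean is within $K/\sqrt N$ of an average of $N$ of its values. This is Maurey's sampling lemma (Pisier, 1981).

**(F5)** Let $O_t$ multiply the Hermite components of degree $a$ by $t^a$. Under the standard Gaussian measure in any dimension, $\|u\|_4\le\|O_{\sqrt3}u\|_2$ (Nelson, 1973).

### 2.2 Multi-task learning

Task functions $f_1,\dots,f_m$ are drawn independently from an unknown distribution $P$ on $\mathcal F$. We observe

$$y_{ij}=f_j(x_{ij})+\xi_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m.$$

The inputs have an unknown distribution $\mu$ on $[0,1]^d$ with density at most $\kappa$. The noise is standard normal, and tasks, inputs, and noise terms are independent. Any other known noise level can be absorbed into $B$. We write $P^{(n)}$ for the distribution of the $n$ data points of one task.

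A new task $f\sim P$ arrives with a set $S$ of $n-1$ data points, and we must predict its response at a new input $x\sim\mu$. If $P$ were known, the best prediction under squared loss would be

$$\eta_P(S,x)=\mathbb E[f(x)\mid S].$$

**Definition 1.** Let $\mathcal P_\infty$ be the set of all distributions on $\mathcal F$. For finite $k\ge1$, let $\mathcal P_k$ be the set of distributions of $F(\cdot,\beta)$, where $\beta$ has any distribution on $[0,1]^k$, each $F(\cdot,\beta)$ belongs to $\mathcal F$, and

$$\|F(\cdot,\beta)-F(\cdot,\beta')\|_\infty\le B\|\beta-\beta'\|_\infty .$$

Both $F$ and the distribution of $\beta$ are unknown.

**Definition 2.** The *regret* of a predictor $\hat\eta$, trained on the $m$ tasks, is $\mathbb E(\hat\eta(S,x)-\eta_P(S,x))^2$. The minimax regret $R_k(m,n)$ is the infimum over predictors of the largest regret over $P\in\mathcal P_k$ and $\mu$.

The regret equals the mean squared prediction error of $\hat\eta$ minus that of $\eta_P$. It is therefore the part of the error that more training tasks can remove.

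Classical multi-task bounds compare with the best shared representation in a given class (Baxter, 2000; Maurer et al., 2016). Sharp rates are known for shared linear subspaces (Cai et al., 2026). We assume no shared subspace, and we compare with the best of all predictors.

### 2.3 Related learning paradigms

*In-context learning* uses the same sampling scheme. Kim et al. (2024) and Ching et al. (2026) show that pretrained transformers attain the single-task nonparametric rate in $n$. Two works are closer to our question.

Shi et al. (2026) consider noiseless tasks with $s\le1$ in a task space of dimension $k$. Their bound on the total risk has a term of order $(n^2/m)^{2/(2+k+3d/s)}$, up to logarithms, so the exponent deteriorates with $k$.

Wakayama and Suzuki (2026) bound the regret, averaged over context lengths, by $(mn)^{-2\alpha/(2\alpha+d+1)}+1/m$, up to logarithms. They assume that the Bayes predictor itself is Hölder of order $\alpha\le1$ in an averaged metric. For fixed $n$, their exponent is at most $2/(d+3)$. We make no assumption on the Bayes predictor, and our exponent is optimal for every $s$.

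*Empirical Bayes* methods also compete with an unknown prior (Robbins, 1956). For finite-dimensional Gaussian means, the regret is understood in detail (Jiang and Zhang, 2009; Polyanskiy and Wu, 2021; Chen and Wu, 2026). Our prior lives on a function space. The comparison of Gaussian mixtures through moment tensors, which we use below, appears in Doss et al. (2023).

In *functional data analysis*, Cai and Yuan (2010) used tensor product smoothness to estimate a covariance function from sparse observations at nearly the univariate rate. The Bayes predictor depends on moments of every order, and we must control all of them together. To our knowledge, Equation 1 is new even for fixed $n$.

## 3 Learned-context neural networks

A learned-context network models task $j$ as $h(\cdot,\beta_j)$, where the network $h$ is shared. We take $\beta_j$ to be scalar, and let the shared model include a finitely supported distribution $\pi$ for it.

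Sandnes et al. (2023) minimize a regularized squared error jointly over $h$ and the task parameters. We instead average over each task parameter, which gives the loss

$$\mathcal J(h,\pi)=-\sum_{j=1}^m\log\sum_\beta\pi(\beta)\exp\Big(-\frac12\sum_{i=1}^n\big(y_{ij}-h(x_{ij},\beta)\big)^2\Big). \tag{2}$$

This is the remedy of Kiefer and Wolfowitz (1956) for models whose number of parameters grows with the data. For a new task, we freeze $(h,\pi)$ and predict with the posterior mean of $h(x,\beta)$ given $S$.

### 3.1 A scalar context represents every finite mixture

Let $Q$ be a distribution on finitely many ReLU networks $u_1,\dots,u_N$ with values in $[-B,B]$. Set

$$h(x,\beta)=-B+\sum_{l=1}^N\max\{0,\ u_l(x)+B-2B|\beta-l|\}. \tag{3}$$

Then $h(x,l)=u_l(x)$ for $l=1,\dots,N$. This is a variant of the indicator construction of Sandnes et al. (2023). With $\pi(l)=Q(\{u_l\})$, Equation 2 is the negative log-likelihood of $Q^{(n)}$, up to terms that do not depend on $Q$. The prediction for a new task is $\eta_Q$. We may thus work with finite mixtures from here on.

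### 3.2 Comparable architectures

A *last-layer* network predicts $\beta^\top\phi(x)$, where $\phi$ is a shared feature map with $d_\beta$ outputs (Caruana, 1997). In our comparison, $\phi$ may depend on the training tasks in any way, and $\beta$ may depend on those tasks and $S$ in any way.

## 4 Universal task learning

The class of task distributions is very large, but most of its members cannot be told apart from $n$ noisy points. We first bound the divergence between two data distributions by a distance between tensors. We then show that these tensors have the same entropy exponent as a single smooth function.

### 4.1 From task distributions to tensors

Define a Hilbert space and a feature map on bounded functions by

$$\mathcal H=\mathbb R\oplus\bigoplus_{a\ge1}L^2([0,1]^d,\kappa\,dx),\qquad \Phi(G)=\Big(1,\ \Big(\frac{3^{a/2}G^a}{\sqrt{a!}}\Big)_{a\ge1}\Big).$$

Let $e_0=\Phi(0)$. For a function $g$ and a task distribution $P$, put $T_g(P)=\int\Phi(f-g)^{\otimes n}\,dP(f)$.

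**Proposition 1.** *If $P$ and $Q$ are supported on $\{f:\|f-g\|_\infty\le r\}$, then for every admissible $\mu$,*

$$\mathrm{KL}(P^{(n)}\,\|\,Q^{(n)})\le e^{3nr^2/2}\,\|T_g(P)-T_g(Q)\|^2 .$$

*Proof.* Condition on the inputs. Put $u_f=((f-g)(x_i))_{i\le n}$ and $z=(y_i-g(x_i))_{i\le n}$. Relative to a standard Gaussian $z$, task $f$ has likelihood ratio

$$L_f=\exp(u_f^\top z-|u_f|^2/2).$$

Let $L_P$ and $L_Q$ be its averages over $P$ and $Q$, and let $\mathbb E_0$ denote the Gaussian expectation. Jensen's inequality gives $\mathbb E_0L_Q^{-2}\le\int e^{3|u_f|^2}dQ\le e^{3nr^2}$. By Cauchy–Schwarz and (F5), every function $\Delta$ satisfies

$$\mathbb E_0[\Delta^2/L_Q]\le e^{3nr^2/2}\,\mathbb E_0[(O_{\sqrt3}\Delta)^2]. \tag{4}$$

Take $\Delta=L_P-L_Q$. The left side is then the conditional $\chi^2$ divergence, which dominates the conditional KL divergence.

The operator $O_{\sqrt3}$ replaces $u_f$ by $\sqrt3u_f$ in $L_f$. With $\nu=P-Q$, the last expectation in Equation 4 is therefore $\iint\exp(3u_f^\top u_{f'})\,d\nu\,d\nu$. Its average over the inputs is

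$$\iint\Big(\int e^{3(f-g)(f'-g)}d\mu\Big)^n d\nu(f)\,d\nu(f').$$

This is the squared norm of $T_g(P)-T_g(Q)$ when $\kappa\,dx$ is replaced by $\mu$ in the definition of $\mathcal H$. The replacement is a contraction, and so is its $n$th tensor power. ∎

### 4.2 Entropy of mixtures of tensor powers

Fix $p>q$ so close to $q$ that $2p/(p+2)<q$. Such a $p$ exists because $2q/(q+2)<q$.

**Proposition 2.** *Let $\rho\in(0,1]$ and $A\ge1$. Suppose that $\mathcal H=\mathbb Re_0\oplus W_0\oplus W_1\oplus\cdots$ orthogonally, with $\dim W_i\le A\rho^{-q}2^{id}$. Let*

$$\mathcal B=\Big\{e_0+\sum_{i\ge0}v_i:\ v_i\in W_i,\ \|v_i\|\le A\rho2^{-is}\Big\},$$

*and let $\mathcal M$ be the closed convex hull of $\{v^{\otimes n}:v\in\mathcal B\}$. For $\theta\ge2$, put*

$$K=\exp\big(C(n\rho^2\theta^2+\rho^{-q}\theta^{-p})\big).$$

*Then $\|v\|^n\le K$ on $\mathcal B$. For every $\varepsilon\in(0,1]$, $\mathcal M$ is covered by at most $\exp(CnK\rho^{-q}\varepsilon^{-q})$ balls of radius $CnK\varepsilon$. The constants may also depend on $A$.*

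*Proof.* **Step 1: linear approximation.** Fix $s_1\in(d/p,s)$. Choose an orthonormal basis adapted to the decomposition. Give $e_0$ weight one, and give the basis vectors of $W_i$ weight $t_i=\theta2^{is_1}$. Let $\mathcal T$ multiply each basis vector by its weight. For $v\in\mathcal B$,

$$1\le\|v\|^n\le\|\mathcal Tv\|^n\le(1+C\rho^2\theta^2)^{n/2}\le K .$$

The symmetric tensors of order $n-1$ have an orthonormal basis indexed by multisets of $n-1$ basis vectors. Define the weight of a multiset as the product of the weights of its members. For $T\ge1$, let $\Pi$ project onto the span of the basis tensors of weight at most $T$. Then

$$\|(I-\Pi)v^{\otimes(n-1)}\|\le T^{-1}\|\mathcal Tv\|^{n-1}\le K/T. \tag{5}$$

A multiset is determined by its members other than $e_0$. Summing $(T/\text{weight})^p$ over all multisets gives

$$\operatorname{rank}\Pi\le T^p\prod_{i\ge0}(1-t_i^{-p})^{-\dim W_i}\le T^p\exp(C\rho^{-q}\theta^{-p})\le KT^p. \tag{6}$$

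Here we used $t_i\ge2$ and $s_1p>d$.

**Step 2: one scale.** Let $\mathcal B_i$ consist of the elements of $\mathcal B$ with no component beyond $W_i$. Put $D_i=\dim(W_0\oplus\dots\oplus W_i)\le C\rho^{-q}2^{id}$, and define the compact convex set

$$\mathcal C_i=\operatorname{conv}\{u\otimes v^{\otimes(n-1)}:\ u\in W_i,\ \|u\|\le1,\ v\in\mathcal B_i\}.$$

Fix $q_1\in(2p/(p+2),q)$. We claim that for $\delta\in(0,1]$, the set $\mathcal C_i$ has a $3K\delta$-net of log-cardinality at most

$$CnKD_i\,\delta^{-q_1}. \tag{7}$$

Take $T=\delta^{-2/(p+2)}$, and split each element by applying $\Pi$ and $I-\Pi$ to its last $n-1$ factors.

By Equation 6, the first part lies in a ball of radius $K$ in dimension at most $D_iKT^p$. It has a $K\delta$-net of log-cardinality at most $D_iKT^p\log(3/\delta)$.

By Equation 5, the second part is a convex combination of vectors $u\otimes(I-\Pi)v^{\otimes(n-1)}$ of norm at most $K/T$. By (F4), it is within $KT^{-1-p/2}=K\delta$ of an average of $\lceil T^p\rceil$ such vectors. These vectors are $CnK$-Lipschitz functions of $(u,v)$, which ranges over a set of diameter at most $C$ in dimension at most $2D_i$. They therefore have a $K\delta$-net of log-cardinality at most $CD_i\log(Cn/\delta)$. Averages of $\lceil T^p\rceil$ net points approximate the second part to within $2K\delta$.

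The combined log-cardinality is at most $CKD_iT^p\log(Cn/\delta)$. Since $T^p=\delta^{-2p/(p+2)}$, the claim follows.

**Step 3: all scales.** For $v\in\mathcal B$, write $v_{<i}=e_0+\sum_{j<i}v_j$. Let $\operatorname{Sym}$ be the orthogonal projection onto symmetric tensors. Then

$$v_{<i+1}^{\otimes n}-v_{<i}^{\otimes n}=n\int_0^1\operatorname{Sym}\big(v_i\otimes(v_{<i}+tv_i)^{\otimes(n-1)}\big)\,dt\ \in\ nA\rho2^{-is}\operatorname{Sym}\mathcal C_i .$$

Summing over $i$ and using convexity, $\mathcal M$ lies in the closure of

$$e_0^{\otimes n}+\sum_{i\ge0}nA\rho2^{-is}\operatorname{Sym}\mathcal C_i .$$

Let $J\ge0$ be the least integer with $2^{-Js}\le\varepsilon$, and fix $s_2\in(s,d/q_1)$. For $i\le J$, apply Equation 7 with $\delta=2^{-(J-i)s_2}$. Replace the terms with $i>J$ by zero. The total error is at most

$$CnK\Big(\sum_{i\le J}2^{-is-(J-i)s_2}+\sum_{i>J}2^{-is}\Big)\le CnK2^{-Js}\le CnK\varepsilon .$$

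The total log-cardinality is at most

$$CnK\rho^{-q}\sum_{i\le J}2^{id+(J-i)s_2q_1}\le CnK\rho^{-q}2^{Jd}\le CnK\rho^{-q}\varepsilon^{-q}.$$

Both sums are geometric because $s_2>s$ and $s_2q_1<d$. ∎

Step 1 is a hyperbolic cross approximation (Dũng et al., 2018), and by itself it gives the exponent $p>q$. Step 2 lowers this to $2p/(p+2)$, the gain that is familiar for convex hulls (Ball and Pajor, 1990). Step 3 applies that gain to every factor except the one at the finest scale. Only this factor pays the full entropy of a smooth function, which is why no logarithm remains.

### 4.3 A scalar task parameter is statistically sufficient

Note that $\Lambda\ge\log2$ and $\log n\le\Lambda/\gamma$. Constants and powers of $n$ can therefore be absorbed into $e^{C\Lambda}$.

**Proposition 3.** *For every $k$, $n\ge2$, and $\varepsilon\in(0,1]$, there is a finite list $\mathcal L_k$ of finite mixtures of ReLU networks with values in $[-B,B]$, such that*

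$$\log|\mathcal L_k|\le e^{C\Lambda}\varepsilon^{-q},\qquad \sup_{P\in\mathcal P_k}\ \min_{Q\in\mathcal L_k}\ \sup_\mu\ \mathrm{KL}(P^{(n)}\|Q^{(n)})\le e^{C\Lambda}\varepsilon^2 .$$

*For each $Q\in\mathcal L_k$, the network in Equation 3 has at most $e^{C\Lambda}\varepsilon^{-2-q}\log(2/\varepsilon)$ nonzero weights.*

*Proof.* **Step 1: grouping the tasks.** We choose a radius of the form $\rho=2^{-j_0s}$ with an integer $j_0\ge0$, a parameter $\theta$, and a number of groups $M$.

If $\Lambda=n^\gamma$, take the largest such $\rho\le n^{-1/(2+q)}$, and set $\theta=2$ and $M=|\mathcal G_\rho|$. Both $n\rho^2$ and $\rho^{-q}$ are then at most $Cn^\gamma$.

Otherwise $\Lambda=k\log n$. Take the largest such $\rho\le n^{-p/(2p-2q)}$, and set $\theta=2\rho^{-q/p}$ and $M=\lceil B/\rho\rceil^k$. Then $n\rho^2\theta^2+\rho^{-q}\theta^{-p}\le5$ and $M\le n^{Ck}$.

In both cases, $M$, $1/\rho$, $e^{n\rho^2}$, and the number $K$ of Proposition 2 are at most $e^{C\Lambda}$.

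For $g\in\mathcal G_\rho$, let $\mathcal F_g=\{f\in\mathcal F:\|f-g\|_\infty\le2\rho\}$. Every $P\in\mathcal P_k$ can be written as $\sum_{l=1}^Mw_lP_l$, with $P_l$ supported on $\mathcal F_{g_l}$ for some $g_l\in\mathcal G_\rho$. In the first case, assign each task to its nearest net point. In the second, divide $[0,1]^k$ into $M$ cubes of side at most $\rho/B$.

**Step 2: smoothness of the features.** Let $U_j\subset\mathcal H$ consist of the vectors orthogonal to $e_0$ whose $a$th component lies in $V_{j-a}$ for $a\le j$ and vanishes for $a>j$. These spaces are nested, their union is dense in $e_0^\perp$, and $\dim U_j\le C2^{jd}$.

Let $G=f-g$ with $f\in\mathcal F_g$. By (F2), $\|G^a\|_{C^s}\le C^a$. Hence the $a$th power is approximated to within $C^a2^{-(j-a)s}$, by an element of $V_{j-a}$ if $a\le j$ and by zero if $a>j$. It follows that

$$\operatorname{dist}(\Phi(G)-e_0,U_j)^2\le\kappa\sum_{a\ge1}\frac{3^a}{a!}C^{2a}2^{-2(j-a)s}\le C2^{-2js}.$$

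Also $\|\Phi(G)-e_0\|\le C\rho$. Put $W_0=U_{j_0}$ and $W_i=U_{j_0+i}\ominus U_{j_0+i-1}$ for $i\ge1$. Then $\Phi(G)\in\mathcal B$ for a constant $A$. Thus $T_g(P')\in\mathcal M$ for every distribution $P'$ on $\mathcal F_g$.

**Step 3: one group.** Fix $g$ and take the cover from Proposition 2. For each ball that contains some $T_g(P')$ with $P'$ on $\mathcal F_g$, choose one such $P'$. By (F4), replacing $P'$ with the empirical distribution of $\lceil\varepsilon^{-2}\rceil$ suitable functions in $\mathcal F_g$ changes $T_g$ by at most $K\varepsilon$.

Use (F3) to replace each of these functions by a network within $\varepsilon\rho$. The networks are within $3\rho$ of $g$. On the set $\|G\|_\infty\le3\rho$, the map $\Phi$ is $C$-Lipschitz in the uniform norm and $\|\Phi(G)\|^2\le1+C\rho^2$. This second replacement therefore changes $T_g$ by at most $Cne^{Cn\rho^2}\varepsilon$.

We obtain a list $\mathcal Q_g$ with $\log|\mathcal Q_g|\le e^{C\Lambda}\varepsilon^{-q}$. By Proposition 1 with $r=3\rho$, every distribution $P_l$ on $\mathcal F_g$ has some $Q_l\in\mathcal Q_g$ with $\mathrm{KL}(P_l^{(n)}\|Q_l^{(n)})\le e^{C\Lambda}\varepsilon^2$ for all $\mu$.

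**Step 4: combining the groups.** Put $N=\lceil M\varepsilon^{-2}\rceil$, and let $\tilde w$ be the probability vector proportional to $(\lceil Nw_l\rceil)_l$. Then $w_l\le(1+\varepsilon^2)\tilde w_l$, and there are at most $(N+1)^M$ possible vectors $\tilde w$. Revealing the group label can only increase the divergence, so $Q=\sum_l\tilde w_lQ_l$ satisfies

$$\mathrm{KL}(P^{(n)}\|Q^{(n)})\le\log(1+\varepsilon^2)+\sum_lw_l\,\mathrm{KL}(P_l^{(n)}\|Q_l^{(n)})\le e^{C\Lambda}\varepsilon^2 .$$

Let $\mathcal L_k$ contain all mixtures of this form. Then

$$\log|\mathcal L_k|\le M\Big(\log(N+1)+\log|\mathcal G_\rho|+\max_g\log|\mathcal Q_g|\Big)\le e^{C\Lambda}\varepsilon^{-q}.$$

Each mixture has at most $M\lceil\varepsilon^{-2}\rceil$ components. Each component has at most $C(\varepsilon\rho)^{-q}\log(2/(\varepsilon\rho))$ nonzero weights. Equalizing depths and adding the gates in Equation 3 costs $C\log(2/(\varepsilon\rho))$ weights per component. This gives the size bound. ∎

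**Theorem 4.** *For all $m\ge1$ and $n\ge2$, there is a finite list of models $(h,\pi)$ with a scalar task parameter, and a penalty for each model, with the following property. The model that minimizes Equation 2 plus its penalty has regret at most*

$$e^{C\Lambda(k,n)}\,m^{-2s/(2s+d)},$$

*simultaneously for all $k$, all $P\in\mathcal P_k$, and all admissible $\mu$. The list and penalties depend only on $m,n,d,s,B,\kappa$. Every network in the list is a ReLU network with at most $e^{Cn^\gamma}m\log(2m)$ nonzero weights.*

*Proof.* Take $\varepsilon=m^{-1/(2+q)}$. Form the disjoint union of the lists $\mathcal L_k$ for $k\in\{1,\dots,2n-1,\infty\}$, and give each member of $\mathcal L_k$ the penalty $2\log(2n|\mathcal L_k|)$. If $k\ge2n$, then $\Lambda(k,n)=\Lambda(\infty,n)$, so $\mathcal L_\infty$ serves for this $k$.

Equations 8 and 9 in Appendix A bound the regret by

$$C\Big(\min_{Q\in\mathcal L_k}\mathrm{KL}(P^{(n)}\|Q^{(n)})+\frac{2\log(2n|\mathcal L_k|)}m\Big)\le e^{C\Lambda}\Big(\varepsilon^2+\frac{\varepsilon^{-q}}m\Big).$$

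Both terms in the last parenthesis equal $m^{-2/(2+q)}$. The size bound follows from $\varepsilon^{-2-q}=m$ and $\Lambda\le n^\gamma$. ∎

### 4.4 The minimax rate

The factor $e^{C\Lambda}$ came from dividing the tasks into groups. We now show that this cost is real. When a new task can be identified as a member of one of many groups, the details of each group must be learned separately.

**Theorem 5.** *Equation 1 holds for all $m\ge1$, $n\ge2$, and $k\in\{1,2,\dots,\infty\}$. The lower bound holds even when $\mu$ is known to be uniform.*

*Proof.* **Upper bound.** Ignore the training tasks, and fit the new task by least squares over $\mathcal G_\rho$. Apply Equations 8 and 9 to its $n-1$ individual observations. They give

$$\mathbb E(\hat f(x)-f(x))^2\le C(\rho^2+\rho^{-q}/n).$$

With $\rho=n^{-1/(2+q)}$, this is the classical rate $Cn^{-(1-\gamma)}$ (Stone, 1982). The regret of $\hat f$ is no larger than this error. Taking the better of this bound and Theorem 4, and using $n\le e^{\Lambda/\gamma}$, proves the upper bound.

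**Lower bound: construction.** Fix a nonzero smooth function $0\le\psi\le1$ with compact support in $(0,1)^d$. For an integer $\lambda\ge1$, divide the domain into $(2\lambda)^d$ equal cubes. Let $\psi_b$ be the copy of $\psi$ on cube $b$, so that $\|\psi_b\|_2^2=(2\lambda)^{-d}\|\psi\|_2^2$.

Put $\tau_\lambda=c_1\lambda^{-s}$. For a small constant $c_1\le\min\{1/2,B/2\}$, every function $\tau_\lambda\sum_b\omega_b\psi_b$ with $|\omega_b|\le1$ has $C^s$ norm at most $B/2$. The left half of the domain will identify the group, and the right half will hold the details.

Let $\lambda_0=\lfloor n^{1/(2s+d)}\rfloor$ and $\rho=\tau_{\lambda_0}$, so that $n\rho^2\ge c_1^2n^\gamma$. Suppose first that $n$ exceeds a large constant $n_0$. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives at least $e^{cn^\gamma}$ sums of bumps at resolution $\lambda_0$, supported in the left half, with pairwise squared $L^2$ distances at least $c\rho^2$. Keep $M=\lfloor e^{c_2\Lambda}\rfloor$ of them, called $g_1,\dots,g_M$, where $c_2$ is a small constant.

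Suppose a task agrees with $g_l$ on the left half. Let $\hat l$ be the maximum likelihood label based on the points of $S$ in that half. The Bhattacharyya bound gives

$$\Pr(\hat l\ne l)\le\sum_{l'\ne l}\Big(\int e^{-(g_l-g_{l'})^2/8}dx\Big)^{n-1}\le Me^{-cn^\gamma}\le\|\psi\|_2^2/64,$$

if $c_2$ is small and $n_0$ is large. For finite $k$, we may also arrange that $M\le\lambda_0^{sk}$, because $\Lambda\le k\log n$. If $n\le n_0$, take $M=1$ and $g_1=0$ instead. In both cases $M\ge ce^{c_2\Lambda}$.

Now put $\lambda=\lceil(n+mn/M)^{1/(2s+d)}\rceil$ and $\tau=\tau_\lambda\le\rho$. For signs $\omega=(\omega_{lb})$, define

$$f_l=g_l+\tau\sum_{b\text{ in the right half}}\omega_{lb}\psi_b ,$$

with bumps at resolution $\lambda$. Let $P_\omega$ draw the label $l$ uniformly and return $f_l$. We have $f_l\in\mathcal F$ and $\|f_l\|_\infty\le\rho$, so $P_\omega\in\mathcal P_\infty$.

For finite $k$, choose points $\beta_1,\dots,\beta_M$ from a grid of spacing $\lambda_0^{-s}\ge2\rho/B$ in $[0,1]^k$. Set

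$$F(\cdot,\beta)=\sum_l\max\{0,\ 1-B\|\beta-\beta_l\|_\infty/\rho\}\,f_l .$$

The terms are $B$-Lipschitz in $\beta$, and at most one is nonzero at any $\beta$. Hence $F$ is $B$-Lipschitz and takes values in $\mathcal F$. Since $F(\cdot,\beta_l)=f_l$, we have $P_\omega\in\mathcal P_k$.

**Lower bound: regret.** Draw $\omega$ uniformly, and let $l$ be the label of the new task. Write $\|u\|_+^2=\mathbb E[u^2\mathbf 1\{x\text{ in the right half}\}]$, where the expectation is over all random variables.

We use Assouad's argument and reveal all labels to the learner. Given $l$, the expected number of observations from $f_l$ is at most $n+mn/M$. Changing one sign $\omega_{lb}$ therefore produces a KL divergence of at most

$$2(n+mn/M)\,\tau^2(2\lambda)^{-d}\le2c_1^2\le1/2 .$$

By Pinsker's inequality, the total variation distance is at most $1/2$. On cube $b$, the squared distances from any function to $\tau\psi_b$ and $-\tau\psi_b$ sum to at least $2\tau^2\|\psi_b\|_2^2$. The expected squared error on that cube is thus at least $\tau^2\|\psi_b\|_2^2/2$. Summing over the right half gives

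$$\|\hat\eta-f_l\|_+^2\ge\tau^2\|\psi\|_2^2/4 .$$

The Bayes predictor knows $\omega$, so it does at least as well as $f_{\hat l}$. Hence

$$\|\eta_{P_\omega}-f_l\|_+^2\le4\tau^2\Pr(\hat l\ne l)\le\tau^2\|\psi\|_2^2/16 .$$

The triangle inequality gives $\|\hat\eta-\eta_{P_\omega}\|_+^2\ge\tau^2\|\psi\|_2^2/16$. For some $\omega$, the regret is therefore at least $c(n+mn/M)^{-(1-\gamma)}$. ∎

The theorem has three direct consequences.

- **Fixed $n$.** We have $R_k(m,n)\asymp m^{-2s/(2s+d)}$, with constants that depend on $n$ but not on $k$.
- **Fixed finite $k$.** The regret is $m^{-2s/(2s+d)+o(1)}$ whenever $n=m^{o(1)}$.
- **Arbitrary task distributions.** The regret is $m^{-2s/(2s+d)+o(1)}$ when $n=o((\log m)^{1+2s/d})$. When $n\ge C(\log m)^{1+2s/d}$, it is of order $n^{-2s/(2s+d)}$, which is attainable with no training tasks at all.

### 4.5 Last-layer networks

Sandnes et al. (2023) showed that a last-layer network may need one task parameter per task for universal approximation. Matching the Bayes predictor is a weaker requirement, but a separation remains.

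**Proposition 6.** *Let $n\ge2$ and let $\mu$ be uniform. For every $d_\beta\ge1$, there is a $P\in\mathcal P_\infty$ on which every last-layer predictor with $d_\beta$ task parameters has regret at least $c\,d_\beta^{-1-4s/d}$, regardless of $m$.*

*Proof.* Use the bumps above on the whole domain, with $\lambda=\lceil d_\beta^{1/d}\rceil$, $\tau=\tau_\lambda$, and $N=(2\lambda)^d\ge2d_\beta$. Let $P$ be the distribution of $\tau\sum_b\omega_b\psi_b$ with independent uniform signs. Then $\eta_P(S,\cdot)=\tau\sum_bZ_b\psi_b$, where $Z_b=\mathbb E[\omega_b\mid S]$.

Negating $\omega_b$ and all responses in cube $b$ preserves the joint distribution and negates only $Z_b$. The $Z_b$ are therefore centered and uncorrelated. Cauchy–Schwarz, applied to $Z_b$ and $\psi_b(x_1)y_1$, gives

$$\mathbb EZ_b^2\ge\frac{(\mathbb E[\omega_b\psi_b(x_1)y_1])^2}{\mathbb E[\psi_b(x_1)^2y_1^2]}\ge\frac{\tau^2\|\psi_b\|_2^2}{1+B^2}.$$

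Thus $\eta_P(S,\cdot)$ has uncorrelated coordinates of variance at least $c\tau^4/N^2$ along $N$ orthonormal directions.

Given the training tasks, the predictor lies in a fixed space of dimension at most $d_\beta$. The squared projections of the $N$ directions onto this space sum to at most $d_\beta$. The regret is therefore at least $c(N-d_\beta)\tau^4/N^2\ge c\,d_\beta^{-1-4s/d}$. ∎

For fixed $n$, a last-layer network can be minimax optimal over $\mathcal P_\infty$ only if $d_\beta$ is at least of order $m^{2sd/((2s+d)(4s+d))}$.

## 5 Computation

The list in Theorem 4 is too long to search in practice. For small $n$, an explicit series estimator attains nearly the same rate.

**Proposition 7.** *Let $\mu$ be uniform. For every $\delta>0$, there is a predictor with regret at most $C_\delta^n\,m^{-2s/(2s+d)+\delta}$ on all of $\mathcal P_\infty$. It is computed with a number of arithmetic operations polynomial in $m$ and $2^n$.*

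*Proof.* Here we choose a new $p>q$, with $2/(2+p)\ge1-\gamma-\delta$. Fix $s_1\in(d/p,s)$ and $A$ with $A^p>9$. Constants may depend on $\delta$.

Let $(\phi_b)$ be a piecewise polynomial orthonormal basis adapted to $V_0\subset V_1\subset\cdots$ (Alpert, 1993), and let $j(b)$ be the level of $\phi_b$. Let $H_a$ be the normalized Hermite polynomials. Define features and weights by

$$\chi_0=1,\quad t(0)=1,\qquad \chi_{(a,b)}(x,y)=\phi_b(x)H_a(y),\quad t(a,b)=A^a2^{j(b)s_1}\quad(a\ge1).$$

These features are orthonormal when $x$ is uniform and $y$ is an independent standard normal. Under task $f$, the mean of $\chi_{(a,b)}$ is $\langle f^a,\phi_b\rangle/\sqrt{a!}$.

For a tuple $e=(e_1,\dots,e_n)$ of indices, let $\chi_e=\prod_i\chi_{e_i}(x_i,y_i)$ and $t(e)=\prod_it(e_i)$. Let $|e|$ be the total Hermite degree, and let $c_e$ be the mean of $\chi_e$ under $P^{(n)}$. Estimate $c_e$ by its average $\hat c_e$ over the training tasks if $t(e)\le T$, and by $\hat c_e=0$ otherwise.

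By Jensen's inequality and (F2), the omitted coefficients satisfy

$$\sum_{t(e)>T}3^{|e|}c_e^2\le T^{-2}\sup_{f\in\mathcal F}\Big(1+\sum_{a,b}\frac{3^at(a,b)^2\langle f^a,\phi_b\rangle^2}{a!}\Big)^n\le C^nT^{-2}.$$

By Cauchy–Schwarz and (F5), $\mathbb EH_a(f(x)+\xi)^2\le e^{B^2/2}3^a$ for each $x$. Hence $\operatorname{Var}\hat c_e\le C^n3^{|e|}/m$. Moreover,

$$\sum_{t(e)\le T}9^{|e|}\le T^p\Big(1+\sum_{a,b}9^at(a,b)^{-p}\Big)^n\le C^nT^p .$$

With $T=m^{1/(2+p)}$, we get $\mathbb E\sum_e3^{|e|}(\hat c_e-c_e)^2\le C^nm^{-2/(2+p)}$. At most $C^nm$ coefficients are computed.

Let $L_f(S)$ be the likelihood ratio of $S$ under $f$ against the zero function. Then $\eta_P=N/L$, where

$$L(S)=\int L_f(S)\,dP,\qquad N(S,x)=\int f(x)L_f(S)\,dP .$$

The expansion coefficients of $L$ are the $c_e$ with $e_n=0$. Those of $N$, with $\phi_b(x)$ as the last factor, are the $c_e$ with $e_n=(1,b)$. Substituting $\hat c_e$ defines $\hat L$ and $\hat N$. Predict $\hat N/\hat L$ clipped to $[-B,B]$, or zero if $\hat L\le0$.

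Considering separately the cases $\hat L\ge L/2$ and $\hat L<L/2$ gives

$$|\hat\eta-\eta_P|\le C\big(|\hat N-N|+|\hat L-L|\big)/L .$$

The data $S$ have density $L$ relative to pure noise. Given the training tasks, the regret is thus at most $C\,\mathbb E_0[((\hat N-N)^2+(\hat L-L)^2)/L]$. Apply Equation 4 with $g=0$ and $r=B$, conditionally on the inputs, and then integrate over them. The result is at most $C^n\sum_e3^{|e|}(\hat c_e-c_e)^2$, whose expectation was bounded above. ∎

## 6 Summary and discussion

With a fixed number of points per task, the latent dimension does not affect the minimax rate (Section 4.4). The dimension matters only through the number of groups that $n$ points can distinguish, which is $e^{\Theta(\Lambda)}$ in the worst case. A low-dimensional task space becomes valuable as $n$ grows, since it limits this number to a power of $n$.

A scalar task parameter loses nothing in rate for fixed $n$ (Section 4.3). The overfitting that its flexibility might cause is avoided by averaging over the task parameter and controlling the complexity of the data distribution. The parameter acts as an index in our construction. We do not claim that it recovers interpretable task properties, or that $P$ itself is estimated at this rate.

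Several questions remain. The two constants multiplying $\Lambda$ in Equation 1 differ, so for finite $k$ the exact exponent is not determined in general when $n$ is a power of $m$. The upper bound uses Gaussian noise of known variance. Theorem 4 concerns selection from a designed list, and gives no guarantee for gradient descent or for joint minimization over the task parameters. The efficient estimator of Section 5 is not a learned-context network, and its constant grows exponentially with $n$.

## 7 Conclusion

For Hölder tasks observed at a fixed number of points with Gaussian noise, the Bayes predictor can be learned at the same rate as one smooth function, whatever the task distribution. A learned-context network with a scalar task parameter attains this rate. As the number of points per task grows, the effective number of tasks is reduced by a factor $\exp(\Theta(\min\{k\log n,\,n^{d/(2s+d)}\}))$, and this reduction is unavoidable in the worst case.

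## Appendix A. Likelihood selection and prediction error

For densities, write $H^2(\varphi,\varphi')=\int(\sqrt\varphi-\sqrt{\varphi'})^2$.

**Selection.** The following bound is standard (Barron and Cover, 1991; Li, 1999). Let $Z_1,\dots,Z_m$ be independent with density $\varphi$. Let $(\varphi_l)$ be a finite list of densities with positive weights satisfying $\sum_lw_l\le1$. If $\hat l$ minimizes $-\sum_j\log\varphi_l(Z_j)+2\log(1/w_l)$, then

$$\mathbb EH^2(\varphi,\varphi_{\hat l})\le\min_l\Big\{\mathrm{KL}(\varphi\|\varphi_l)+\frac2m\log\frac1{w_l}\Big\}. \tag{8}$$

To see this, put $a_l=\int\sqrt{\varphi\varphi_l}$, so that $H^2(\varphi,\varphi_l)\le-2\log a_l$. The sum $\sum_lw_la_l^{-m}\prod_j\sqrt{\varphi_l(Z_j)/\varphi(Z_j)}$ has expectation at most one. Keep the term $\hat l$ and apply Jensen's inequality to get

$$-2m\,\mathbb E\log a_{\hat l}\le\mathbb E\Big[\sum_j\log\frac{\varphi(Z_j)}{\varphi_{\hat l}(Z_j)}+2\log\frac1{w_{\hat l}}\Big].$$

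By the definition of $\hat l$, the right side can only increase when $\hat l$ is replaced by a fixed $l$. This proves Equation 8. In our applications, the input density is a common factor and does not affect the selection.

**Prediction.** Let $\varphi$ and $\varphi'$ be joint densities of $(z,y)$. Suppose their conditional means are $\eta(z)$ and $\eta'(z)$, and their conditional second moments are at most $1+B^2$. Then

$$\mathbb E_\varphi(\eta(z)-\eta'(z))^2\le16(1+B^2)\,H^2(\varphi,\varphi'). \tag{9}$$

Indeed, let $H_z$ be the Hellinger distance between the conditional densities. Cauchy–Schwarz gives $(\eta(z)-\eta'(z))^2\le4(1+B^2)H_z^2$. Furthermore,

$$\sqrt{\varphi(z)}\Big(\sqrt{\varphi(y|z)}-\sqrt{\varphi'(y|z)}\Big)=\Big(\sqrt{\varphi(z,y)}-\sqrt{\varphi'(z,y)}\Big)+\Big(\sqrt{\varphi'(z)}-\sqrt{\varphi(z)}\Big)\sqrt{\varphi'(y|z)} .$$

Each term on the right has $L^2$ norm at most $H(\varphi,\varphi')$, so $\mathbb E_\varphi H_z^2\le4H^2(\varphi,\varphi')$. We use Equation 9 with $z=(S,x)$ in Theorem 4, and with $z=x$ for the single-task bound.
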